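# When Asynchrony Speeds Up Random Diffusion Gossip

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether random diffusion gossip, the smartphone peer-to-peer algorithm of Newport, Weaver and Zheng, gets slower or faster when its rounds are taken away. Their analysis gives both versions the bound $O((k/\alpha)\log n\log^2\Delta)$, for $k$ tokens, $n$ nodes, vertex expansion $\alpha$ and maximum degree $\Delta$. We show that the asynchronous version can have the better worst case.

The synchronous algorithm needs $O((k/\alpha)\log n\log\Delta/\log\log\Delta)$ rounds. This is tight for one token, and for any number of tokens when the degree is unrestricted. The asynchronous algorithm needs time
$$O\!\left(\frac k\alpha\log n\left(1+\frac{\log\Delta}{\log(\rho\log\Delta)}\right)\delta_{max}\right),$$
where $\delta_{max}$ is the sum of the delay bounds and $\rho$ is the ratio of $\delta_{max}$ to the part not spent transferring a token. This holds against an adaptive scheduler, for the original algorithm when $k=1$, and for every $k$ if nodes remember each neighbor's latest advertisement. It is tight when $k=1$ or $\Delta\ge\alpha^{-1}\log^2n$. Both lower bounds assume $n^{-1/4}\le\alpha\le\alpha_0$ for a constant $\alpha_0$, and use the models' arbitrary choice among competing proposals.

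## I. Introduction

In this paper, we examine the effect of asynchrony on *random diffusion gossip* [11]. In this algorithm, every device advertises a hash and the size of its token set. Among the neighbors whose sets differ from its own, it tries to connect to a random one of smallest size. Newport, Weaver and Zheng showed that their synchronous time bound survives the removal of rounds. We show that removing rounds can improve the worst case, and we determine by how much.

We first recall the two models and the known bounds, and then describe our results.

**The Mobile Telephone Model (MTM).** The MTM [5] abstracts the peer-to-peer libraries of smartphones. In each round, a node shows a short advertisement to all its neighbors and may propose a connection to one of them. Tokens travel only over connections. A node accepts just one proposal per round, so proposals that collide are wasted.

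**The Asynchronous Mobile Telephone Model (aMTM).** The aMTM [10, 11] replaces rounds with adversarial delays. There is one delay bound for advertisements, one for connection attempts, and one for token transfers. The analysis in [11] uses only their sum, $\delta_{max}$. When tokens are large, however, a rejection is much quicker than a transfer. We write $\rho$ for $\delta_{max}$ divided by the sum of the first two bounds.

**Existing Results.** Bounds of the form $(k/\alpha)\,\mathrm{polylog}(n)$ in the MTM were proved for $k=1$ in [5], and for general $k$ in [9, 10]. For random diffusion gossip, [11] proves bounds of $O((k/\alpha)\log n\log^2\Delta)$ rounds and $O((k/\alpha)\log n\log^2\Delta\cdot\delta_{max})$ asynchronous time. It also proves a lower bound of $\Omega(k/\alpha)$ rounds for all algorithms. We know of no sharper analysis of this algorithm. Synchronous algorithms that first build a low-degree spanning tree can be faster when there are many tokens [4].

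In the classical telephone model, where a node may accept any number of calls, PUSH-PULL spreads one rumor in $\Theta((1/\alpha)\log^2n)$ rounds in the worst case [6, 7].

Repeated random proposals are also a standard matching technique [1]. Bar-Yehuda, Censor-Hillel, Ghaffari and Schwartzman [2, Lemma B.13] showed that they approximate a maximum bipartite matching in $O(\log\Delta/\log\log\Delta)$ rounds. Their observation is that a proposer either has a fair chance of success or sees its list of candidates shrink sharply. This dependence on $\Delta$ is optimal for approximating one matching [8], but that does not imply that a spreading process must pay it over and over.

**New Result #1: Tight Bounds for Synchronous Gossip.** In Section III, we apply the observation of [2] to show that random diffusion gossip finishes in
$$O\!\left(\frac k\alpha\log n\,\frac{\log\Delta}{\log\log\Delta}\right)$$
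rounds. Our main technical contribution is a matching lower bound. It holds for $n^{-1/4}\le\alpha\le\alpha_0$, when $k=1$ or the degree is unrestricted.

The proof replaces each vertex of a sparse graph by a *cell* that delays a token by $\Omega(\log\Delta/\log\log\Delta)$ rounds while changing the expansion by only a constant factor. As in [8], a cell uses layers with geometrically decreasing degrees. The additional difficulty is that uninformed nodes also make proposals, so they can pull a token past these layers. A separate gadget forces the tokens to travel one at a time. It works under every rule for choosing which token to transfer, including the random rule in the implementation of [11].

**New Result #2: Tight Bounds for Asynchronous Gossip.** In Section IV, we show that in the aMTM the factor $\log\Delta/\log\log\Delta$ becomes
$$1+\frac{\log\Delta}{\log(\rho\log\Delta)}.$$
The scheduler cannot hold back a rejection for as long as a transfer. If it makes transfers slow, then rejected nodes get many further attempts.

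The upper bound allows the scheduler to see all past random choices. It applies to the algorithm of [11] when $k=1$, and to every $k$ if nodes keep the latest advertisement from each neighbor. Without that change, we prove it for $k>1$ with $\rho$ replaced by $1$, which still improves on [11] by a factor of $\log\Delta\log\log\Delta$. The matching lower bound holds for both versions, in the same range of $\alpha$, when $k=1$ or $\Delta\ge\alpha^{-1}\log^2n$.

For example, take one token, unrestricted degree, $\alpha$ in this range, and $\rho\ge n^{\varepsilon}$ for a fixed $\varepsilon>0$. The worst case is $\Theta((1/\alpha)\log^2n/\log\log n)$ rounds with synchrony, but only $\Theta((1/\alpha)\log n)$ multiples of $\delta_{max}$ without it.

Our lower bounds concern this algorithm only. We do not determine the synchronous worst case for many tokens and intermediate degrees. We also leave open whether the unmodified algorithm benefits from large $\rho$ when $k>1$.

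## II. Preliminaries

This section collects the notation and tools common to both models. Logarithms are base $2$.

**Graphs and Vertex Expansion.** The network is a connected undirected graph $G=(V,E)$ with $n$ nodes. Its degrees are at most $\Delta$, where we take $\Delta\ge4$. For $S\subseteq V$, let $\partial S$ be the set of nodes outside $S$ with a neighbor in $S$. The vertex expansion $\alpha$ is the minimum of $|\partial S|/|S|$ over $0<|S|\le n/2$.

**Lemma II.1** ([5, Lemma 5.4]). *For every $S\subseteq V$, there is a matching between $S$ and $V\setminus S$ of size at least $(\alpha/4)\min\{|S|,n-|S|\}$.*

**The Collision Factor.** For $\rho\ge1$, let $\Lambda(\Delta,\rho)$ be the least positive integer $L$ with $(\rho L)^L\ge\Delta$. Appendix A verifies that
$$\Lambda(\Delta,\rho)=\Theta\!\left(1+\frac{\log\Delta}{\log(\rho\log\Delta)}\right).$$
If $\Lambda=\Lambda(\Delta,\rho)$ and $\Delta\ge f_0\ge\dots\ge f_\Lambda\ge1$, the AM–GM inequality gives
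$$\rho\sum_{j=1}^{\Lambda}\frac{f_j}{f_{j-1}}\ \ge\ \rho\Lambda\,\Delta^{-1/\Lambda}\ \ge\ 1.\tag{1}$$

**Useful Probability Results.** *With high probability* means with failure probability $n^{-c}$ for any desired constant $c$. We use the following Chernoff bound. If each of $t$ trials succeeds with probability at least $p$ given the earlier ones, then at least $pt/2$ succeed, except with probability $e^{-pt/8}$.

Our upper bounds track a growing set of *claimed* nodes during a sequence of random selections. The *credit* of a selection is the probability, given the past, that it claims a new node.

**Lemma II.2.** *Let $X$ be the final number of claimed nodes and $Y$ the total credit. Suppose that $aX+Y\ge m$ in every execution, where $a\ge1$ and $m$ is a positive integer. Then $X\ge m/(2a+2)$ with probability at least $1/(2a+2)$.*

The proof is in Appendix A.

## III. Synchronous Gossip

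Here we prove upper and lower bounds for random diffusion gossip in the MTM.

### A. The Mobile Telephone Model

We use the formulation of [11]. In each round, every node advertises to its neighbors and may then propose to one neighbor. A node that receives proposals accepts exactly one, chosen by an adversary. Each node therefore has at most one outgoing and one incoming connection. If two nodes accept each other's proposals, we regard this as one connection.

### B. The Gossip Problem

Initially, $k\ge1$ tokens are placed arbitrarily among the nodes. The problem is solved when every node holds all of them. We write $T_u$ for the token set of $u$, and call $|T_u|$ the *size* of $u$.

### C. The Random Diffusion Gossip Algorithm

In each round, node $u$ does the following.

1. It advertises its identifier, its size, and a hash of $T_u$.
2. Among the neighbors whose hash differs from its own, it takes those of smallest size as its *candidates*.
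3. If there are candidates, it selects one uniformly at random and proposes to it.

As in [11], we assume that there are no hash collisions. A connection moves one token. If the acceptor is no larger than the proposer, the acceptor gains a token it lacks. Otherwise the proposer does. This makes explicit the direction of transfer used in the proofs of [11]. The rule for choosing the token is arbitrary.

### D. Analysis

We prove the following upper bound.

**Theorem III.1.** *Random diffusion gossip solves the gossip problem in $O((k/\alpha)\log n\cdot\Lambda(\Delta,1))$ rounds, in expectation and with high probability.*

Following [11], we track the smallest size in the network. Divide the execution into phases. For a given phase, let $i$ be the smallest size at its start, and let $P$ be the set of nodes that then have size $i$.

**Lemma III.2.** *Fix a constant $c>0$. Suppose that in every phase that starts with the problem unsolved, with probability at least $c$ given the past, at least $\max\{1,\,c\alpha\min\{|P|,n-|P|\}\}$ nodes of $P$ gain a token. Then $O((k/\alpha)\log n)$ phases suffice, in expectation and with high probability.*

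*Proof.* Call a phase successful if the stated event occurs. For fixed $i$, it takes $O((1/\alpha)\log n)$ successes to raise $n-|P|$ to $n/2$, and as many again to empty $P$. The value of $i$ increases at most $k$ times. Each success takes at most $1/c$ phases in expectation, and the Chernoff bound gives the high-probability statement. ∎

*Proof (of Theorem III.1).* Use phases of $\Lambda=\Lambda(\Delta,1)$ rounds. A node that is selected while it has size $i$ accepts a proposal from a node with a different set of size at least $i$. It therefore gains a token. If $P=V$, two adjacent nodes have different sets, so this happens in the first round.

Otherwise, take a maximum matching between $V\setminus P$ and $P$, of size $m\ge1$. Call its endpoints outside $P$ the *senders*. A node of $P$ is claimed once it has gained a token or been selected during the phase. Between rounds, the unclaimed nodes of $P$ are exactly the nodes of size $i$. Within a round, we reveal the selections one at a time.

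Consider a sender whose matched partner is never claimed. Let $f_j\ge1$ count its unclaimed neighbors in $P$ after $j$ rounds. In round $j$ it has $f_{j-1}$ candidates, and at least $f_j$ of them are unclaimed when its selection is revealed. By (1), its total credit is at least $1$.

At most $X$ senders have claimed partners, so $X+Y\ge m$. Lemmas II.1 and II.2 now give the hypothesis of Lemma III.2. ∎

### E. Lower Bound for Random Diffusion Gossip

We next show that the analysis is tight.

**Theorem III.3.** *There is a constant $\alpha_0>0$ with the following property. Let $n$ be sufficiently large, $n^{-1/4}\le\alpha\le\alpha_0$, and $4\le\Delta\le n$. Suppose that $k=1$ or $\Delta=n$. Then there are a graph with at most $n$ nodes, degrees at most $\Delta$ and expansion at least $\alpha$, and an acceptance rule, on which random diffusion gossip takes*
$$\Omega((k/\alpha)\log n\cdot\Lambda(\Delta,1))$$
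*rounds in expectation. All tokens start at one node, and the rule for choosing tokens is arbitrary.*

Applying the theorem with $\Delta$ in place of $n$ also gives tightness for every $k$ when $\Delta=n^{\Omega(1)}$ and $\Delta^{-1/4}\le\alpha\le\alpha_0$.

**Rounds with Retries.** To reuse the proof in Section IV, we let a round consist of $\sigma$ *slots*, where $1\le\sigma\le2\rho$. Token sets and advertisements are fixed during the round. In each slot, every node that has not yet had a proposal accepted in this round makes a fresh selection. Every node that has not yet accepted in this round accepts one of the slot's proposals to it, if there are any. Tokens move at the end of the round. For the MTM, take $\sigma=\rho=1$.

**Parameters.** Let $R\ge0$ be the largest integer with $(2\sigma R)^{R+1}\le\Delta^{1/100}$. By maximality, $L=100(R+2)$ satisfies
$$(\rho L)^L\ge(2\sigma(R+1))^{100(R+2)}>\Delta.$$
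Hence $\Lambda(\Delta,\rho)\le100(R+2)$. If $R<20$, we reset $R=1$ and call this the *trivial case*. In either case, $R=\Omega(\Lambda(\Delta,\rho))$. Set
$$\lambda=\lfloor\alpha_0/\alpha\rfloor,\qquad b=\lfloor(\log n)/10\rfloor,\qquad r=\lambda b,\qquad \tau=\lfloor rR/6\rfloor.$$
Then $\tau=\Omega((1/\alpha)\log n\cdot\Lambda(\Delta,\rho))$. We will make each token cost $\Omega(\tau)$ rounds.

Cubic graphs with edge expansion at least an absolute constant exist for every sufficiently large even order [3]. Take one of order $\Theta(\tau4^b)$, large enough to choose greedily $2\tau+1$ vertices at pairwise distance more than $2b$. Call these the *centers*. Replace every edge by a path of length $\lambda$, and call the result $H$. The balls of radius $r$ around the centers in $H$ are disjoint.

**Cells.** In the trivial case, let $G(H)=H$, and regard each vertex as a cell consisting of a one-node core. Otherwise, set
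$$z=\sigma R,\qquad Z=z^{R+1},\qquad Q=(2z)^{R+1},\qquad N=RQ^{18}.$$
To form $G(H)$, replace each vertex $x$ of $H$ by a *cell*. It consists of a *core* clique $C_x$ with $N$ nodes, and *decoy* cliques $D_{x,1},\dots,D_{x,R}$ with $Q^{18}$ nodes each. Distances between cells are measured in $H$. We add two kinds of edges between cliques.

- *Main edges.* Put $d_\ell=(2z)^{R+1-\ell}$. For $\ell\le R$, join $C_x$ to $D_{x,\ell}$ by a biregular graph, with degree $d_\ell$ on the core side and $Rd_\ell$ on the decoy side. These edges have *level* $\ell$. For each edge $xy$ of $H$, join $C_x$ to $C_y$ by a perfect matching. These edges have level $R+1$.
- *Alarm edges.* In each clique, designate $Q^{12}$ nodes as *hubs*, divided into $Q^7$ groups of $Q^5$. For each ordered pair $(K,K')$ of distinct cliques whose cells are within distance $2$, split $K$ into $Q^7$ equal parts. Join the $j$th part completely to the $j$th group of hubs of $K'$. An edge that is already a main edge remains one.

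Each ingredient has a separate purpose. While few nodes of a clique hold a token, the rest of the clique keeps them occupied. Once many nodes of a core hold it, the decoy layers absorb their proposals one layer at a time. By then, the alarm edges have placed enough copies in the nearby cliques that their nodes rarely pull from the core.

At most $10(R+1)\le Q/10$ cliques lie within distance $2$ of a cell. Each node has at most $Q$ main edges. Even with one further neighbor, added below, the number of neighbors it has outside its clique is at most
$$Q+(Q/10)(Q^5+RQ^{11})+1\le Q^{13}.$$
Its degree is therefore at most $2N\le Q^{19}\le\Delta^{0.19}$.

**The Gate.** Choose a nonempty set $U$ of nodes of $G(H)$. Give each node of $U$ a private new neighbor, its *sentinel*, and call the node that sentinel's *owner*. Join all sentinels to a new node, the *gate*. Join the gate to a last node, the *store*, which starts with all the tokens.

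The resulting graph has $O(\tau4^b\lambda\Delta^{0.19})=O(n^{0.89}\log^2n)\le n$ nodes. The following lemma is proved in Appendix B.

**Lemma III.4.** *If $\alpha_0$ is a sufficiently small absolute constant, this graph has vertex expansion at least $\alpha$ for every choice of $U$.*

The acceptance rule is as follows. A node of $G(H)$ prefers its sentinel, then members of its own clique, then anyone else. The gate prefers sentinels to the store.

A *stage* starts when the gate holds $A\cup\{a\}$ and every other node except the store holds $A$, for some set $A$ and token $a\notin A$. Call a node *informed* if it holds $a$. For the next two lemmas, we run a stage with the store removed. An informed node then selects uniformly among its uninformed neighbors, and vice versa.

A *seed* is a node of $G(H)$ that receives $a$ from its sentinel. The gate informs at most two sentinels per round. If such a sentinel's owner is uninformed, the two connect in the next round. Thus there are at most two new seeds per round.

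**A Potential Function.** Assume that we are not in the trivial case, and fix a center $x_0$. Put $\omega_x=Z^{-\mathrm{dist}(x,x_0)}$. A node $u$ has weight $\omega(u)=\omega_x$ if it lies in $C_x$, and $\omega(u)=z^\ell\omega_x$ if it lies in $D_{x,\ell}$. The weights of adjacent nodes of $G(H)$ differ by a factor of at most $Z^3\le Q^3$.

A clique is *heavy* if it has at least $Q^{17}$ informed nodes, and *light* otherwise. A cell $x$ is *exposed* if $C_x$ is heavy and some clique joined to it by main edges has fewer than $Q^3$ informed nodes. Define
$$\Phi=\sum_{u\in G(H)\text{ informed}}\omega(u)\ +\sum_{x\text{ exposed}}NZ\,\omega_x.$$
Weights grow by $z^{R+1}$ per cell toward $x_0$. The next lemma shows that, apart from seeds, the expected potential grows by at most $z^3$ per round.

**Lemma III.5.** *Condition on the state at the start of a round, with potential $\Phi$. Let $\Phi'$ be the potential at its end, omitting the node weights of that round's seeds. Then $\mathbf E[\Phi']\le z^3\Phi$.*

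*Proof.* We first bound the expected weight of the newly informed nodes, according to the connection that informs them. We then bound the exposure terms.

**Case #1: Edges inside a clique, and main edges from an informed decoy.** Each informed node has at most two connections, and these edges lead to nodes of no greater weight. The contribution is at most $2\Phi$.

**Case #2: Edges leaving a light clique.** Let $u$ be informed and lie in a light clique. That clique has at least $Q^{18}/2$ uninformed nodes. Each proposal by $u$ therefore leaves the clique with probability at most $2Q^{-5}$.

Each uninformed member of the clique has at most $Q^{17}+Q^{13}\le2Q^{17}$ informed neighbors. The probability that none of them proposes to $u$ in the first slot is at most
$$\left(1-\frac1{2Q^{17}}\right)^{Q^{18}/2}\le e^{-Q/4}.$$
If one does, then $u$ accepts no proposal from another clique in this round. The expected contribution of $u$ is at most $(2\sigma Q^{-5}+e^{-Q/4})Q^3\omega(u)\le\omega(u)$. The total is at most $\Phi$.

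**Case #3: Alarm edges leaving a heavy clique.** Every alarm edge incident to a given clique has an endpoint among at most $Q^{13}/10$ hubs. These edges therefore carry at most $Q^{13}$ connections. If the clique's nodes have weight $\omega$, the contribution is at most $Q^{16}\omega$. This is less than the weight of its informed nodes, so the total is at most $\Phi$.

**Case #4: Proposals accepted by a heavy core over main edges.** If cell $x$ is exposed, its core accepts at most $N$ such proposals, each from a node of weight at most $Z\omega_x$. The contribution is at most the cell's exposure term.

Otherwise, fix an informed $u\in C_x$. Each of its uninformed main neighbors has at least $Q^3$ informed neighbors, and so proposes to $u$ during the round with probability at most $\sigma Q^{-3}$. The expected contribution of $u$ is at most $Q\cdot\sigma Q^{-3}\cdot Z\omega_x\le\omega_x$. The total for this case is at most $\Phi$.

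**Case #5: Proposals made by a heavy core over main edges.** Fix an informed $u\in C_x$. Let $\ell\le R$ be the first level at which at least half of its main neighbors are uninformed. Put $\ell=R+1$ if there is no such level.

At most one proposal of $u$ is accepted, so levels up to $\ell$ contribute at most $z^\ell\omega_x$. At a level $j>\ell$, node $u$ has at most $3d_j$ neighbors. It proposes to one of them during the round with probability at most
$$\sigma\cdot\frac{3d_j}{d_\ell/2}=6\sigma(2z)^{\ell-j}.$$
These neighbors have weight at most $z^j\omega_x$. Summing over $j$, the expected contribution of $u$ is at most $7\sigma z^\ell\omega_x$.

For $\ell=1$, this is $7\sigma z\,\omega(u)$. For $\ell>1$, node $u$ has more than $d_{\ell-1}/2$ informed main neighbors in $D_{x,\ell-1}$. If that clique has $I$ informed nodes, counting edges shows that at most $2RI$ core nodes have this property. Together they contribute at most
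$$14\sigma Rz\cdot Iz^{\ell-1}\omega_x,$$
which is $14z^2$ times the informed weight of $D_{x,\ell-1}$. The total is at most $14z^2\Phi$.

**Exposure at the End of the Round.** Fix a cell $x$. Let $M$ count the nodes, in cells within distance $1$ of $x$, that are informed at the start of the round. Allowing for alarm edges and seeds, $C_x$ ends the round with at most $3M+Q^{13}+2$ informed nodes. So $x$ can end the round exposed only if $M\ge Q^{17}/4$. Assume this holds.

Let $K$ be a clique joined to $C_x$ by main edges. Each of the $M$ nodes lies within distance $2$ of the cell of $K$, and so has at least $Q^5$ neighbors in $K$. Reveal their first-slot selections one at a time. While fewer than $Q^3$ nodes of $K$ are informed or selected by them, each selection adds a new such node with probability at least
$$\frac{Q^5-Q^3}{2N}\ge\frac{Q^5}{4N}.$$
Every selected uninformed node is informed by the end of the round. Moreover, $MQ^5/(4N)\ge Q^4/(16R)\ge2Q^3$. By the Chernoff bound, $K$ ends with fewer than $Q^3$ informed nodes with probability at most $e^{-Q^3/4}$.

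There are at most $R+3$ choices of $K$. The expected exposure term of $x$ is therefore at most
$$(R+3)e^{-Q^3/4}NZ\,\omega_x\le\omega_x/Z.$$
This is at most the weight of any one of the $M$ nodes. Each informed node is charged by at most four cells, so the total is at most $4\Phi$.

Adding the weight of the previously informed nodes gives $\mathbf E[\Phi']\le(10+14z^2)\Phi\le z^3\Phi$, since $z\ge20$. ∎

We now use the potential to find a center that the token is slow to reach.

**Lemma III.6.** *With probability at least $1/2$, after $\tau$ rounds of a stage with the store removed, some center has no informed core node and no informed sentinel attached to its core.*

*Proof.* The gate informs at most $2\tau$ sentinels. Hence one of the $2\tau+1$ balls of radius $r$ contains none of their owners, and so contains no seed. Sentinels in that ball can be informed only by their owners. It suffices to show that, with probability at least $1/2$, every center whose ball contains no seed has an uninformed core.

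In the trivial case this is certain, because the token crosses at most one edge per round and $\tau\le r$.

Otherwise, fix a center $x_0$. Let $\mathcal E_t$ be the event that its ball contains no seed after $t$ rounds, let $\Phi_t$ be the potential at that time, and put $\phi_t=\mathbf E[\Phi_t\mathbf 1_{\mathcal E_t}]$. A seed outside the ball has weight at most $Z^{-r}$. Lemma III.5 gives
$$\phi_0=0,\qquad \phi_{t+1}\le z^3\phi_t+2Z^{-r}.$$
Thus $\phi_\tau\le2Z^{-r}z^{3\tau}\le2Z^{-r/2}$. Nodes of $C_{x_0}$ have weight $1$, so this bounds the probability that $\mathcal E_\tau$ holds and one of them is informed. Since $Z\ge2^{90}$ and $r\ge b$, the bound is $O(n^{-4})$. A union bound over the centers completes the proof. ∎

Now restore the store. Call a node of $U$ *dormant* if neither it nor its sentinel is informed. The sentinel of a dormant node proposes to the gate in the first slot, so the gate rejects the store. The gate's own candidates are then uninformed sentinels. Therefore **the store has no effect on a round that starts with a dormant node**.

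*Proof (of Theorem III.3).* In the first round, the gate receives one token, which starts the first stage.

If $k=1$, let $U$ be a single node. All degrees are at most $\Delta$. The store and the gate now hold the same set, so the store has no further effect. Lemma III.6 gives the result.

If $\Delta=n$, let $U$ contain every node of $G(H)$. By Lemma III.6, each stage keeps a dormant node for $\tau$ rounds with probability at least $1/2$. It remains to show that the next connection between the gate and the store starts a new stage.

In the round of that connection, either the gate proposed to the store, in which case all sentinels were informed, or it accepted the store, in which case no sentinel proposed to it. Either way, every uninformed sentinel proposed to its owner. That owner was therefore informed, and accepted. Likewise, every informed sentinel with an uninformed owner proposed to it and was accepted. The round thus ends with every node informed and the gate holding exactly one further token.

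There are consequently $k$ stages, of expected total length at least $k\tau/2$. ∎

For large $k$, some restriction on $\Delta$ in Theorem III.3 is unavoidable, because on graphs of small degree the algorithm does pipeline its tokens. The following is proved in Appendix B.

**Lemma III.7.** *In the MTM, random diffusion gossip always finishes in $O(\Delta^2(k+\mathrm{diam}(G)))$ rounds.*

## IV. Asynchronous Gossip

We now remove the rounds and keep the three delay bounds separate.

### A. The Asynchronous Mobile Telephone Model

In the aMTM [11], each node repeats a loop. It posts its current advertisement, waits until it has received a new advertisement, and calls a selection routine. If it selects a neighbor, it blocks until the attempt is answered. If the attempt is accepted, it also blocks until the transfer ends. Local computation takes no time.

**Model Guarantees and Parameters.** Three positive bounds, unknown to the nodes, constrain the delays.

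- *Advertisements.* A node hears from each neighbor at least once in every interval of length $\delta_{update}$. An advertisement received at time $t$ was the one posted by its sender at some moment in $[t-\delta_{update},t]$.
- *Attempts.* A proposal is delivered and answered within $\delta_{conn}$. It is rejected exactly when its target already has an open incoming connection.
- *Transfers.* After the answer, a transfer takes at most $\delta_{tok}$, and the connection then closes. In [11], this bound is the token length divided by the minimum bit rate.

We write
$$\gamma=\delta_{update}+\delta_{conn},\qquad \delta=\delta_{max}=\gamma+\delta_{tok},\qquad \rho=\delta/\gamma.$$
The scheduler sees the whole past, including all random choices made so far. The model places no lower bound on delays. We allow delay zero, let the scheduler order simultaneous events, and require finitely many events in finite time.

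### B. The Asynchronous Random Diffusion Algorithm

A node selects as in Section III-C, using a set of advertisements that we call its *view*. We consider two versions.

- In the *batch version*, which is the algorithm of [11], the view consists of the advertisements received since the previous call.
- In the *table version*, the view consists of the latest advertisement received from each neighbor.

In both versions, a newer advertisement from a neighbor replaces an older one. The direction of a transfer is determined by the two token sets when it begins. If they are equal, nothing moves.

### C. Analysis

We prove the following upper bound.

**Theorem IV.1.** *Let $\rho^*=\rho$ for the table version, and also for the batch version with $k=1$. Otherwise let $\rho^*=1$. Against every scheduler, asynchronous random diffusion gossip solves the gossip problem in time*
$$O((k/\alpha)\log n\cdot\Lambda(\Delta,\rho^*)\cdot\delta_{max}),$$
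*in expectation and with high probability.*

Put $\Lambda=\Lambda(\Delta,\rho^*)$ and use phases of length $(16\Lambda+6)\delta$. Fix a phase and measure time from its start. Define $i$ and $P$ as before. Call a node *poor* while it has size $i$. A node of $P$ is claimed once it stops being poor or is selected at a time at least $4\delta$.

We first show that stale information cannot keep a claimed node in play for long.

**Lemma IV.2.** *Every advertisement in a view at time $t$ describes a set held at some time at least $t-3\delta$. A node claimed at time $t$ is no longer poor at time $t+2\delta$, and appears with size $i$ in no view after time $t+5\delta$.*

*Proof.* A loop iteration lasts at most $\delta$. An advertisement in a view was received at most $\delta$ earlier, was on display at most $\delta$ before that, and was computed at most $\delta$ before that. This proves the first statement.

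Suppose a poor node $v$ is selected at time $t\ge4\delta$. Once the proposal arrives, $v$ has an open incoming connection, either this one or another. Let $w$ be its proposer. A connection closes within $\delta$ of the selection that caused it. Hence $w$ selected $v$ at a time in $[t-\delta,t+\delta]$, and the connection closes by time $t+2\delta$.

Suppose that $v$ is still poor when this transfer begins. Then its set has not changed since time $0$, and $w$ saw that set. When $w$ selected $v$, its own set was different and no smaller. So $w$ has a token that $v$ lacks, and $v$ gains a token. The last statement follows from the first two. ∎

The next lemma is where quick rejections are used. A sender that is rarely held up in a transfer gets many attempts, and only claimed nodes can hold senders up.

**Lemma IV.3.** *Suppose that $P\ne V$, and let $m$ be the size of a maximum matching between $V\setminus P$ and $P$. With probability at least $1/8$, at least $m/8$ nodes of $P$ gain a token during the phase.*

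*Proof.* Put $t_j=(4+16j)\delta$. For $1\le j\le\Lambda$, define the window $W_j=[t_{j-1}+6\delta,\,t_j]$, which has length $10\delta$. Let $X$ count the nodes claimed by time $t_\Lambda$, and let $Y$ be the total credit of the selections in $[t_0,t_\Lambda]$.

Fix a maximum matching. Call one of its senders *live* if its partner is unclaimed at time $t_\Lambda$. At most $X$ senders are not live. Call a live sender *attentive* if, in every window, each of its neighbors appears in the views of at least $\rho^*$ of its calls.

**Attentive Senders Earn Credit.** Fix an attentive sender $u$. Let $f_j\ge1$ count its neighbors in $P$ that are unclaimed at time $t_j$. Suppose that one of these $f_j$ neighbors appears in the view of a call in $W_j$. It appears with size $i$, so the candidates of that call are the nodes shown with size $i$. By Lemma IV.2, all of them were unclaimed at time $t_{j-1}$.

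Each such appearance therefore contributes at least $1/f_{j-1}$ to the credit of the call. Over the window, $u$ earns at least $\rho^*f_j/f_{j-1}$. By (1), it earns at least $1$ in total.

**Few Live Senders Are Inattentive.** Every interval of length $2\delta$ contains a call whose view includes any given neighbor. If $\rho^*=1$, every live sender is therefore attentive. We may thus assume that we have the table version or $k=1$.

Call a node *busy* while it is transferring over a connection that it proposed, and *free* otherwise. During $[t_0,t_\Lambda]$, a live sender selects only nodes shown with size $i$. In the table version, this is because its partner is always in its view. When $k=1$, no other advertised set differs from its own.

Consider a node $v$ claimed at time $t$. By Lemma IV.2, all such selections of $v$ occur in $[t,t+5\delta]$, so the resulting transfers lie in $[t,t+6\delta]$. Since $v$ serves one incoming connection at a time, it accounts for at most $6\delta$ of busy time. Busy time inside a window comes from selections in $[t_0,t_\Lambda]$. Hence the live senders' total busy time inside the windows is at most $6\delta X$.

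It follows that all but $6X/5$ live senders are free for at least $5\delta$ in every window. For such a sender, divide a window into $\lfloor5\delta/(2\gamma)\rfloor\ge\rho$ intervals, each containing at least $2\gamma$ of free time. In each interval, an advertisement from any given neighbor arrives within $\delta_{update}$. A call follows after at most $\delta_{conn}$ of further free time. The sender is therefore attentive.

We conclude that $m\le X+6X/5+Y\le3X+Y$ in every execution. By Lemma II.2, $X\ge m/8$ with probability at least $1/8$. By Lemma IV.2, all $X$ nodes gain a token by the end of the phase. ∎

*Proof (of Theorem IV.1).* Suppose that $P=V$ and the problem is unsolved. Two adjacent nodes then have different sets. Unless some node gains a token by time $6\delta$, one of the two selects a poor node during $[4\delta,6\delta]$. By Lemma IV.2, some node gains a token during the phase in either case.

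If $P\ne V$, apply Lemmas II.1 and IV.3. The hypothesis of Lemma III.2 holds in both cases, and the theorem follows. ∎

### D. Lower Bound for Asynchronous Random Diffusion

Finally, we show that the dependence on $\rho$ cannot be improved.

**Theorem IV.4.** *Let $n$ be sufficiently large, $n^{-1/4}\le\alpha\le\alpha_0$, and $4\le\Delta\le n$. Suppose that $k=1$ or $\Delta\ge\alpha^{-1}\log^2n$. For any positive delay bounds, there are a graph with at most $n$ nodes, degrees at most $\Delta$ and expansion at least $\alpha$, and a scheduler, on which both versions of the algorithm take expected time*
$$\Omega((k/\alpha)\log n\cdot\Lambda(\Delta,\rho)\cdot\delta_{max}).$$
*All tokens start at one node, and the rule for choosing tokens is arbitrary.*

*Proof.* Put $\theta=\max\{\delta_{update},\delta_{conn}\}$ and $\sigma=\lceil\delta_{tok}/\theta\rceil$. Since $\theta\ge\gamma/2$, we have $\sigma\le2\rho$. Also $\sigma\theta\ge\delta/3$.

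**Scheduling Rounds with Retries.** The scheduler runs rounds of $\sigma$ slots, each of length $\theta$. At the start of a slot, it lets every node that is ready to loop post its advertisement. It then delivers all posted advertisements and lets those nodes select. Proposals are delivered immediately, in the preference order of Section III-E, and answered $\delta_{conn}$ later. All transfers end when the last slot's answers are due. No transfer lasts longer than $(\sigma-1)\theta\le\delta_{tok}$.

If $\theta=\delta_{update}$, no other advertisements are delivered, so a rejected node waits for the next slot. Otherwise, advertisements are repeated as often as required, but every proposer is blocked for the whole slot. In both cases, each selection uses a complete and current view. The schedule is legal, and both versions behave exactly as in the rounds with retries of Section III-E.

**Separating the Stages.** Use the graph of Section III-E. If $k=1$, let $U$ be a single node. Otherwise, let $U$ contain one core node from each center. The gate then has degree $2\tau+2\le\alpha^{-1}\log^2n\le\Delta$.

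In every stage but the last, the scheduler runs these rounds as long as a dormant node exists. It then holds back any proposals between the gate and the store, and runs rounds of length zero until all nodes are informed. This takes at most $n$ rounds. Indeed, the gate is held up only after all sentinels are informed, and the graph without the gate and the store is connected.

The gate's only candidate is now the store. The scheduler delivers the gate's proposal and completes that transfer immediately. This starts the next stage. The store's pending proposal serves as its proposal for the first slot. The first stage is started in the same way.

The store has no effect while a dormant node exists, and none in the last stage. By Lemma III.6, each of the $k$ stages therefore runs for $\Omega(\tau)$ rounds of length $\sigma\theta$ with probability at least $1/2$. The expected time is $\Omega(k\tau\delta)$, as required. ∎

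## Appendix

### A. Omitted Proofs from Section II

**The Order of $\Lambda$.** Since $\Delta\ge4$, we have $\Lambda\le\lceil\log\Delta\rceil$. The definition then gives $\Lambda\log(\rho\lceil\log\Delta\rceil)\ge\log\Delta$, which is the lower estimate.

For the upper estimate, put $y=\rho\log\Delta\ge2$ and $L=\lceil2\log\Delta/\log y\rceil$. Then $\rho L\ge2y/\log y\ge\sqrt y$, so $(\rho L)^L\ge\Delta$.

**Proof of Lemma II.2.** Let $X'=\min\{X,m\}$. Let $Y'$ be the credit of the selections made while fewer than $m$ nodes are claimed. At most $X'$ of these selections claim a new node, so $\mathbf E[Y']\le\mathbf E[X']$.

If $X<m$, then $X'=X$ and $Y'=Y$. Otherwise $X'=m$. In both cases $aX'+Y'\ge m$. Therefore
$$\frac m{a+1}\le\mathbf E[X']\le\frac m{2a+2}+m\Pr\left[X\ge\frac m{2a+2}\right],$$
which gives the claim. ∎

### B. Omitted Proofs from Section III

**Proof of Lemma III.4.** Let $p$ be a function from the vertices of $H$ to $[0,1]$. Let $\mu$ be a median of its values on the vertices of the original cubic graph. Applying edge expansion to the level sets of $p$ shows that the sum of $|p_x-\mu|$ over those vertices is $O(\sum_{xy\in E(H)}|p_x-p_y|)$. The value at any other vertex differs from that at an end of its path by at most the variation along the path. Hence
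$$\sum_{x\in V(H)}|p_x-\mu|=O(\lambda)\sum_{xy\in E(H)}|p_x-p_y|.\tag{2}$$

Assign capacities to edges as follows, taking $N=1$ in the trivial case.

- Edges inside a core get $1/N$.
- Main edges of level $\ell\le R$ get $1/(Rd_\ell)$, and main edges between cores get $1$.
- Each owner–sentinel edge, one gate–sentinel edge, and the gate–store edge get $1$.
- All other edges get $0$.

The total capacity at any node is at most $6$.

Let $S$ be a nonempty set containing at most half of the nodes. Let $f$ be its indicator function and $w$ the capacity of its cut. Every cut edge meets $\partial S$, so $|\partial S|\ge w/6$. Take $p_x=|S\cap C_x|/N$. Then
$$\sum_{v\in C_x}|f(v)-\mu|\le2Np_x(1-p_x)+N|p_x-\mu|.$$
The cut capacity inside $C_x$ is $Np_x(1-p_x)$. Between adjacent cores it is at least $N|p_x-p_y|$. By (2), the sum of $|f(v)-\mu|$ over all core nodes is $O(\lambda w)$.

The core–decoy edges have total capacity $1$ at each decoy node and at each core node. Averaging the triangle inequality over these edges bounds the sum over decoy nodes by $w$ plus the sum over core nodes. The same argument along the edges of capacity $1$ handles the sentinels, the gate and the store. Thus $\sum_v|f(v)-\mu|=O(\lambda w)$.

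This sum is at least $(1-\mu)|S|+\mu|S|=|S|$. It follows that $|\partial S|=\Omega(|S|/\lambda)$, which is at least $\alpha|S|$ for a sufficiently small constant $\alpha_0$. ∎

**Proof of Lemma III.7.** Fix a token $a$, a node $w$, and a shortest path from an initial holder of $a$ to $w$. While $w$ lacks $a$, let $p$ be the node following the last holder of $a$ on this path. Define
$$\Psi=\min_v\big(|T_v|+\mathrm{dist}(v,p)\big)\in[0,k].$$
The node $p$ only moves forward, and its moves decrease $\Psi$ by at most $\mathrm{diam}(G)$ in total. It suffices to show that, within any $O(\Delta^2)$ rounds, either $p$ moves or $\Psi$ increases.

Suppose that $p$ stays fixed. Let $v$ attain the minimum, with size $h$. Until $v$ gains a token, it has a fixed neighbor $u$ with a different set. If $v=p$, take its predecessor on the path. Otherwise take a neighbor closer to $p$, whose size is at least $h+1$ by minimality.

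In each such round, $u$ proposes to a node of size at most $h$, which accepts some proposal. So a node of size at most $h$ within distance $2$ of $u$ gains a token. There are at most $\Delta^2+1$ nodes within that distance, and by minimality each has size at least $h-3$. Hence $v$ gains a token within $4(\Delta^2+1)+1$ rounds. This applies to all minimizers at once, so $\Psi$ increases. ∎
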